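# Stability Analysis of Opportunistic Network Coding in Multi-Hop Chains with Two Opposite Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum stable throughput of a chain of XOR relays has been computed by checking that the load of each relay is below one. We ask whether this load test is valid. We consider two opposite Poisson flows through single-server relays with exponential service times of given means, packet loss and retransmission. On average, a coded transmission lasts at least as long as either native transmission and no longer than both together. The test can fail: with lossy links and unequal transmission times, coding can lower every load and yet make a stable chain transient. We give a sufficient stability condition for chains of any length. Apart from its boundary, it is exact when the bottlenecks are confined to two adjacent relays. For fixed service times and loss probabilities, coding at every opportunity achieves between one half of and twice the non-coding throughput bound, and both constants are sharp. On the other hand, suppose that a coded transmission exceeds each native one by at most a fraction $\kappa\le1/4$. Then the test is valid for arbitrary link qualities, up to a chain length exponential in $1/\kappa$.

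## 1 Introduction

Transmission time is scarce in multi-hop wireless networks, and inter-flow network coding saves it by sending two packets at once [1]. Opportunistic coding appears to do so without risk, since a relay mixes two packets whenever it can and never waits for a partner.

Kafaie et al. [2] model this scheme on a chain as a multi-class queuing network in which coded packets have non-preemptive priority. They obtain the maximum stable throughput by raising the source rates until the arrival rate at some node reaches its service rate. However, the service that a relay gives to one flow depends on when the other flow arrives. Each flow can therefore hold back the other and later release it in a burst. *Is a coded chain stable whenever each of its relays would be stable alone, and if not, how much throughput can coding destroy?*

We study this question in the exponential queuing model of Section 3, where channel contention enters only through mean service times and loss probabilities. Our contributions are the following.

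1. We define an explicit loop gain for chains of any length, and prove stability when this gain and all loads are below one (Theorem 1).
2. If the bottlenecks are confined to two adjacent relays, a loop gain above one makes the chain transient (Theorem 2). This gives the stability region of every two-relay chain, up to its boundary.
3. If the relative coding overhead is at most $\kappa\le1/4$, the load test is valid up to a length exponential in $1/\kappa$ (Theorem 3). For $\kappa=0.07$ this covers 126 relays with arbitrary link qualities.
4. For fixed service times and loss probabilities, the gain of coding over the non-coding throughput bound lies in $[1/2,2]$. Neither constant can be improved (Theorem 4).

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 states the stability conditions, which Section 5 applies to throughput. Section 6 concludes. The longer proofs are in the appendices.

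## 2 Background and Related Work

Many queuing studies of XOR coding concern one relay. Amerimehr and Ashtiani [3] analyze its throughput and delay, and Hsu et al. [4] determine when it should wait for a coding partner. Sagduyu and Ephremides [5] treat tandem networks under scheduled access, and under random access with saturated queues. Le et al. [6] bound the coding gain from above.

Chaporkar and Proutiere [7] show that coding can reduce throughput if scheduling is not adapted to it, and they design joint coding and scheduling policies. Thus the possibility of a loss is known. The loss studied here occurs although coding strictly reduces the load of every relay, and we determine its exact worst case.

Instability below nominal capacity is classical in queuing theory. The oscillation behind Theorem 2 is the one found by Kumar and Seidman [8] and by Rybko and Stolyar [9] for two stations with opposite flows. Botvich and Zamyatin [10] give the stability condition of that network under static priorities. Dai and Vande Vate [11] characterize the two-station multitype fluid networks that are stable under all non-idling policies. Ajmone Marsan et al. [12] study underload instability with priority and generalized processor sharing schedulers. In our chain neither flow is assigned a priority or a weight. The imbalance arises from one-for-one coding combined with loss.

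Regarding methods, we use fluid limits [9], [13], [14]. Closing a loop of backlog bounds is familiar from network calculus; see Bouillard [15]. The integration over levels in Theorem 3 is modeled on the Garsia–Neveu lemma of martingale theory. Proposition 1 adapts the rate-proportional service of Parekh and Gallager [16]. To our knowledge, Theorems 1–4 are new. Table 1 summarizes the closest studies.

**Table 1.** The closest studies.

| Research | Coding | Setting | Result on stability |
|---|---|---|---|
| [2] | yes | chain | node-by-node test, simulations |
| [7] | yes | scheduled network | examples of loss, optimal policies |
| [9]–[11] | no | two stations | instability, exact conditions |
| This paper | yes | chain | sufficient conditions, exact for two adjacent bottlenecks |

## 3 System Overview

Table 2 lists the main symbols.

**Table 2.** Main symbols.

| Symbol | Description |
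|---|---|
| $\lambda_i^{(f)}$ | nominal rate of transmission attempts of flow $f$ at $N_i$ |
| $m_i^{(1)},m_i^{(2)},m_i^c$ | mean native and coded service times |
| $\rho_i,\ \rho_i^0$ | load with and without coding |
| $R_i,L_i$; $r_i,l_i$ | normalized native speeds; normalized coded speeds |
| $a_i,b_i$; $x_i,y_i$ | current speeds; normalized backlogs |
| $g_i,h_i$; $\Gamma$ | amplification factors; loop gain |

### 3.1 Network Model and Assumptions

There are $n$ relays $N_1,\dots,N_n$ with unlimited buffers. Flow 1 enters at $N_1$ and travels right. Flow 2 enters at $N_n$ and travels left. The end nodes are represented by independent Poisson inputs of rates $\gamma_1,\gamma_2>0$. The *mirror* of a statement is obtained by exchanging the flows and reversing the chain.

Each relay is a non-preemptive server that is idle only when empty. A free relay holding both flows sends one packet of each in a coded transmission. If it holds only one flow, it sends a native packet. The encoder of [2] follows this rule, because its native queue never contains both flows and its coded queue has priority.

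Service times are independent and exponential, and their means satisfy
$$\max\{m_i^{(1)},m_i^{(2)}\}\le m_i^c\le m_i^{(1)}+m_i^{(2)}.\tag{1}$$
A packet of flow $f$ sent by $N_i$ is, independently, delivered with probability $p_i^{(f)}>0$, kept for retransmission with probability $q_i^{(f)}$, and dropped otherwise. The nominal attempt rates solve
$$(1-q_1^{(1)})\lambda_1^{(1)}=\gamma_1,\qquad (1-q_i^{(1)})\lambda_i^{(1)}=p_{i-1}^{(1)}\lambda_{i-1}^{(1)},\tag{2}$$
and the mirror equations.

In [2], the service times and probabilities are derived from MAC parameters at each operating point. We take them as given numbers, and we do not model instantaneous blocking between neighbors.

The packet counts and the types of the current transmissions form a Markov chain with bounded rates. It is irreducible on the states reachable from the empty state. We call the network *stable* if this Markov chain is positive recurrent.

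### 3.2 Speeds and Backlogs

We measure the service of each flow relative to its nominal rate. Define
$$R_i=\frac1{\lambda_i^{(1)}m_i^{(1)}},\quad L_i=\frac1{\lambda_i^{(2)}m_i^{(2)}},\quad r_i=\frac1{\lambda_i^{(1)}m_i^{c}},\quad l_i=\frac1{\lambda_i^{(2)}m_i^{c}}.$$
The speed vector $(a_i(t),b_i(t))$ equals $(0,0)$, $(R_i,0)$, $(0,L_i)$ or $(r_i,l_i)$ when $N_i$ is idle, sends flow 1, sends flow 2 or codes, respectively. Let $P_i$ be the convex hull of these points, and let $E_i$ be the segment from $(R_i,0)$ to $(r_i,l_i)$. With
$$\alpha_i=\lambda_i^{(1)}m_i^{(1)},\qquad \xi_i=\lambda_i^{(2)}\bigl(m_i^c-m_i^{(1)}\bigr),$$
assumption (1) gives
$$\alpha_ia+\xi_ib\le1\ \text{ on }P_i,\quad\text{with equality on }E_i.\tag{3}$$

Let $x_i$ be the number of flow-1 packets at $N_i$, divided by $(1-q_i^{(1)})\lambda_i^{(1)}$, and let $y_i$ be its mirror. By (2),
$$x_i(t)=x_i(0)+\int_0^t(a_{i-1}-a_i)+M_i(t),\qquad y_i(t)=y_i(0)+\int_0^t(b_{i+1}-b_i)+\tilde M_i(t).\tag{4}$$
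Here $a_0=b_{n+1}=1$, and $M_i,\tilde M_i$ are martingales with bounded jumps and bounded jump rates. We write $X_k=\sum_{i\le k}x_i$ and $Y_k=\sum_{i\ge k}y_i$. The *mass* of the state $z$ is $|z|=X_n+Y_1$.

## 4 Problem Formulation

We first record the load of traditional forwarding, and then turn to coding.

### 4.1 Non-coding Scheme

Without coding, the load of $N_i$ is
$$\rho_i^0=\lambda_i^{(1)}m_i^{(1)}+\lambda_i^{(2)}m_i^{(2)}.$$
Multiply both input rates by $\theta$, keeping service times and probabilities fixed. No non-coding policy is stable beyond
$$\theta_0=1/\max_i\rho_i^0,$$
which we call the *non-coding bound*. Let $\theta_c$ be the supremum of the values of $\theta$ at which the coding scheme is stable. Stable throughput is proportional to $\theta$, so we define the *coding gain* as $\theta_c/\theta_0$.

### 4.2 Coding Scheme

#### 4.2.1 The load test

Coded transmissions occur at rate at most $\min_f\lambda_i^{(f)}$. Hence the smallest possible load is
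$$\rho_i=\rho_i^0-\min\{\lambda_i^{(1)},\lambda_i^{(2)}\}\bigl(m_i^{(1)}+m_i^{(2)}-m_i^c\bigr).$$
Equivalently, $\rho_i$ is the larger of $\alpha_i+\xi_i$ and its mirror. Any other feasible estimate of the coding rate gives a load between $\rho_i$ and $\rho_i^0$.

The *load test* requires $\rho_i<1$ for all $i$. It is necessary for stability. Indeed, in a stable chain the long-run average of $(a_i,b_i)$ is $(1,1)$, and $N_i$ is idle for a positive fraction of the time. Averaging (3) and its mirror gives $\rho_i<1$.

#### 4.2.2 The loop gain

Assume that the load test holds. A weight $w_i\ge0$ is *admissible* for flow 1 at $N_i$ if
$$(a-1)+w_i(b-1)\ge0\quad\text{for all }(a,b)\in E_i.\tag{5}$$
It is enough to check the two endpoints. Admissible weights $v_i$ for flow 2 are defined by the mirror condition. By (3), the weight $\xi_i/\alpha_i$ satisfies (5) strictly. In particular, $\max\{r_i,l_i\}>1$. The smallest admissible weights are
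$$g_i=\begin{cases}\dfrac{1-r_i}{l_i-1}&\text{if }r_i<1,\\[1ex]0&\text{otherwise,}\end{cases}\qquad h_i=\begin{cases}\dfrac{1-l_i}{r_i-1}&\text{if }l_i<1,\\[1ex]0&\text{otherwise.}\end{cases}$$
Note that $g_ih_i=0$. When a backlog of flow 2 drains through $N_i$ in coded form, each unit drained leaves $g_i$ units of flow 1 waiting.

With $w_0=v_{n+1}=0$, we define the *loop gain*
$$\Gamma(w,v)=\sum_{1\le i\le j\le n}(w_i-w_{i-1})^+\,(v_j-v_{j+1})^+.$$

**Theorem 1.** *If the load test holds and $\Gamma(w,v)<1$ for some admissible weights, then the chain is stable. In particular, the load test and $\Gamma(g,h)<1$ suffice.*

The proof is in Appendix B. For $n=1$ we have $\Gamma(g,h)=0$. Thus the load test says exactly that each relay would be stable alone with Poisson inputs.

Only increases of the weights along a flow enter $\Gamma$. This yields conditions that do not depend on the length of the chain.

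**Corollary 1.** *For every $n$, the load test is equivalent to stability in each of the following cases.*

*(a) All $p_i^{(f)}$ equal one.*

*(b) $m_i^{(1)}=m_i^{(2)}=m_i$ and $m_i^c=m_i+\tau$ with a common $\tau$, and $q_i^{(f)}$ does not depend on $i$.*

*Proof.* Assume the load test. If $\lambda_i^{(1)}\le\lambda_i^{(2)}$, then $1/r_i\le\alpha_i+\xi_i<1$, so $w_i=0$ is admissible. In case (a), this or its mirror holds at all relays, which gives $\Gamma=0$.

In case (b), $\lambda_i^{(1)}$ is non-increasing and $\lambda_i^{(2)}$ is non-decreasing in $i$. On the initial segment where $\lambda_i^{(1)}>\lambda_i^{(2)}$, take $w_i=\xi_i/(1-\xi_i)$. Elsewhere take $w_i=0$. These weights are admissible by (3), because $\alpha_i<1-\xi_i$. On the segment, $\xi_i=\tau\lambda_i^{(2)}$ is non-decreasing, and (1) gives $\xi_i\le\alpha_i<1-\xi_i$. Hence $\sum_i(w_i-w_{i-1})^+=\max_iw_i<1$. With the mirror choice of $v$, we get $\Gamma<1$. ∎

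#### 4.2.3 Two adjacent bottlenecks

Call $N_k$ a *bottleneck* if $\min\{r_k,l_k\}\le1$. At such a relay, coded transmissions alone cannot clear a backlog of one of the flows.

**Theorem 2.** *Suppose that the load test holds and that no relay other than $N_i$ and $N_{i+1}$ is a bottleneck. The chain is stable if $g_ih_{i+1}<1$, and transient if $g_ih_{i+1}>1$.*

The proof is in Appendix C. When both factors are positive, the condition $g_ih_{i+1}<1$ says that $(1,1)$ lies below the chord joining $(r_i,l_i)$ and $(r_{i+1},l_{i+1})$. The two relays then behave as if they had to take turns coding, although nothing prevents them from working simultaneously.

#### 4.2.4 Small coding overhead

In a single-rate network, a coded transmission costs only one more acknowledgement than a native one. With irregular retransmission probabilities, however, the weights can rise and fall many times, and $\Gamma(g,h)$ can grow with $n$. A different argument handles such chains.

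**Theorem 3.** *Let $0<\kappa\le1/4$, and suppose that $m_i^c\le(1+\kappa)\min\{m_i^{(1)},m_i^{(2)}\}$ for all $i$. If*
$$n<\frac1{1+\kappa}\exp\left(\frac1{e\,\kappa(1+\kappa)}\right),\tag{6}$$
*then the load test is equivalent to stability, for all input rates and all delivery and retransmission probabilities.*

The proof is in Appendix D.

#### 4.2.5 Declining coding opportunities

The packet counts do not depend on which packets are mixed, so reordering the queues cannot remove the instability. Declining some coding opportunities can.

**Proposition 1.** *Modify each relay as follows. When it is free and holds both flows, it codes with probability $\min_f\lambda_i^{(f)}/\max_f\lambda_i^{(f)}$. Otherwise it sends a native packet of the flow with the larger $\lambda_i^{(f)}$. Then the load test implies stability for every $n$.*

The proof is in Appendix E.

## 5 Performance Evaluation

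All values in this section are computed from the formulas above.

### 5.1 Network Description

Consider two relays with $\gamma_1=\gamma_2=\gamma$ and no retransmission. A native transmission between the relays has mean 1 and succeeds with probability $\sigma$. A native transmission toward a destination has mean $M\ge1$. A coded transmission must reach both receivers, and it also has mean $M$. Then
$$\rho_i^0=\gamma(1+\sigma M),\quad \rho_i=\gamma(1+\sigma(M-1)),\quad r_1=l_2=\frac1{\gamma M},\quad l_1=r_2=\frac1{\sigma\gamma M}.$$
Without coding, FIFO service is stable in this network whenever $\rho_i^0<1$. This is a lossy version of a result in [9], and we verify it in Appendix E.

### 5.2 The Effect of Packet Loss

Under the load test, $g_1h_2>1$ is equivalent to $r_1+l_1<2$. Taking unit reference rates, Theorem 2 gives
$$\theta_0=\frac1{1+\sigma M},\qquad \theta_c=\min\left\{\frac1{1+\sigma(M-1)},\ \frac{1+\sigma}{2\sigma M}\right\}.\tag{7}$$
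The load test overestimates $\theta_c$ exactly when $\sigma<1$ and $\sigma(M-1)>1$. Coding is worse than FIFO forwarding exactly when $M\sigma(1-\sigma)>1+\sigma$. This happens for some $\sigma$ if and only if $M>3+2\sqrt2$. Table 3 gives examples.

**Table 3.** Maximum stable input rate per flow.

| $M$ | $\sigma$ | Non-coding | Coding, load test | Coding, exact | Gain |
|---|---|---|---|---|---|
| 1 | 1 | 0.500 | 1.000 | 1.000 | 2.000 |
| 2 | 0.5 | 0.500 | 0.667 | 0.667 | 1.333 |
| 11 | 0.5 | 0.154 | 0.167 | 0.136 | 0.886 |
| 100 | 0.1 | 0.091 | 0.092 | 0.055 | 0.605 |

For instance, let $M=11$, $\sigma=1/2$ and $\gamma=0.15$. Coding lowers both loads from $0.975$ to $0.9$. Nevertheless, a large backlog is multiplied by about $13/7$ each time it passes from one flow to the other.

Dropping packets is not essential. If failed packets are always retransmitted, the same speeds arise with $\gamma$ replaced by $\gamma/\sigma$.

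### 5.3 The Effect of Chain Length

Take 1000-byte packets at 2 Mb/s, as in [2], with 802.11b long-preamble timing and acknowledgements at 1 Mb/s. A native attempt lasts more than 4550 μs, and a second acknowledgement adds at most 316 μs. Theorem 3 applies with $\kappa=0.07$. It validates the load test for all $n\le126$, provided that each relay has the same mean attempt time in both directions. For $\kappa=0.02$, the bound exceeds $6\times10^7$ relays.

When the test fails, an extra hop can restore stability. Take a transient network from Section 5.1 that passes the test. Insert a lossless middle relay with $R_2=L_2=r_2=l_2=1+\epsilon$, where $\epsilon>0$ is small. In the fluid model of Appendix A, $a_2\le1+\epsilon<r_3$, so $x_3$ drains. Afterwards $a_3\le1+\epsilon$, so $y_3$ drains by the mirror of (3). Likewise $y_1$ and $x_1$ drain, and finally the middle relay does. The longer chain is therefore stable by Lemma 1. This also shows that adjacency cannot be omitted from Theorem 2.

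### 5.4 Maximum Stable Throughput

**Theorem 4.** *For every chain satisfying (1), with service times and probabilities held fixed,*
$$\tfrac12\,\theta_0\le\theta_c\le2\,\theta_0.$$
*Both constants are sharp, even among two-relay chains in which FIFO forwarding attains $\theta_0$.*

*Proof.* We have $\rho_i\ge\max_f\lambda_i^{(f)}m_i^{(f)}\ge\rho_i^0/2$. The necessity of the load test gives the upper bound.

If $\theta<\theta_0/2$, the scaled network has $\rho_i<1/2$ and $R_i,L_i>2$. By (1),
$$r_i+l_i>2\left(\frac{r_i}{R_i}+\frac{l_i}{L_i}\right)=2\,\frac{m_i^{(1)}+m_i^{(2)}}{m_i^c}\ge2.$$
So the weight 1 satisfies (5) and its mirror strictly. Hence $w_i=v_i=1-\epsilon$ is admissible for small $\epsilon>0$. For these weights $\Gamma=(1-\epsilon)^2$, and Theorem 1 gives the lower bound.

In (7), the gain is 2 at $M=\sigma=1$. It tends to $1/2$ when $\sigma=M^{-1/2}$ and $M\to\infty$. ∎

## 6 Conclusion and Future Work

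We examined whether a chain of opportunistic XOR relays is stable whenever each relay would be stable alone. In the exponential single-server model, this holds for lossless chains, for the single-rate chains of Corollary 1, and for chains with small overhead up to exponential length. It can fail when loss is combined with unequal transmission times. Coding can then cost up to half of the throughput, but no more.

We have not determined the exact stability region when the bottlenecks are separated. We also do not know whether a length restriction is needed in Theorem 3. A further step would be to include instantaneous carrier sensing, which couples the relays in a second way.

## Appendix A: The Fluid Model

Throughout the appendices, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on the network parameters.

Let $\eta(s,t)$ be the sum of three terms: the constant 1, the largest oscillation on $[s,t]$ of a martingale in (4), and the longest part of $[s,t]$ occupied by a single transmission. For every stopping time $s$,
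$$\mathbb E\bigl[\eta(s,s+t)^2\mid\mathcal F_s\bigr]\le C(1+t).\tag{8}$$
For the martingales, this is Doob's inequality. For the last term, bound the largest squared duration by the sum of the squared durations, whose expected number is $O(1+t)$.

On an interval where $x_i>0$, the vector $(a_i,b_i)$ is an endpoint of $E_i$, except during at most one transmission that began earlier. The mirror statement also holds.

A *fluid solution* consists of non-negative Lipschitz functions $x_i,y_i$ and measurable speeds such that, almost everywhere,
$$\dot x_i=a_{i-1}-a_i,\qquad (a_i,b_i)\in P_i,\qquad x_i>0\Rightarrow(a_i,b_i)\in E_i,$$
together with the mirror conditions. Almost everywhere on $\{x_k=0\}$ we have $\dot x_k=0$. Consequently, almost everywhere,
$$a_k=a_i,\quad\text{where }i=\max\bigl(\{0\}\cup\{j\le k:x_j>0\}\bigr).\tag{9}$$

We use the following standard criterion [13], [17, Ch. 9]. Consider an irreducible Markov chain with bounded rates, bounded jumps of the mass, and finitely many states below each mass. It is positive recurrent if, for some $T$,
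$$\limsup_{|z|\to\infty}\ \mathbb E_z\bigl|z(T|z|)\bigr|\,/\,|z|<1.\tag{10}$$

**Lemma 1.** *If, for some $T$, every fluid solution of initial mass 1 has mass at most $1/2$ at time $T$, then the network is stable.*

*Proof.* Take initial states of mass $N\to\infty$, and scale time and mass by $N$. The integrated speeds are uniformly Lipschitz, and $\eta(0,NT)/N\to0$ in probability by (8). The scaled processes are therefore tight. Every limit is a fluid solution, by (4) and the convexity of $P_i$ and $E_i$. Moreover, $|z(NT)|\le N+2NT+C\eta(0,NT)$, so the scaled masses are uniformly integrable. This gives (10). ∎

## Appendix B: Proof of Theorem 1

Move each $w_i$ slightly toward $\xi_i/\alpha_i$, and make the mirror change to $v_i$. We still have $\Gamma<1$. Now the left sides of (5) and its mirror are at least some $\delta>0$.

Put $\Delta_i=(w_i-w_{i-1})^+$ and $\Delta'_j=(v_j-v_{j+1})^+$. For a fluid solution of initial mass 1, define $V_0=0$ and
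$$V_k=X_k+w_kY_k.$$
We have $\dot X_k=1-a_k$ and $\dot Y_k=1-b_k$, and $Y_k$ is non-increasing in $k$. Therefore
$$\dot V_k\le-\delta\ \text{ a.e. on }\{x_k>0\},\qquad V_k\le V_{k-1}+\Delta_kY_k\ \text{ on }\{x_k=0\}.\tag{11}$$

*Boundedness.* Let a star denote the supremum over $[0,t]$. By (11), $V_k^*\le V_k(0)+V_{k-1}^*+\Delta_kY_k^*$. Induction and the mirror argument give
$$X_k^*\le C+\sum_{i\le k}\Delta_iY_i^*,\qquad Y_i^*\le C+\sum_{j\ge i}\Delta_j'X_j^*.$$
Since $X_j\le X_n$, substitution yields $X_n^*\le C+\Gamma X_n^*$. Hence all $V_k$ and their mirrors are bounded by a constant $B$, independent of $t$ and of the solution.

*Decay.* Put $D=1+B/\delta$. By (11), every interval of length $D$ contains a zero of $x_k$. Apply (11) at the last zero before $t$, and use induction on $k$. For all $s\ge0$ this gives
$$\sup_{t\ge s+kD}V_k(t)\le\sum_{i\le k}\Delta_i\sup_{t\ge s}Y_i(t).$$
Combining this inequality with its mirror, we obtain
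$$\sup_{t\ge s+2nD}X_n(t)\le\Gamma\sup_{t\ge s}X_n(t).$$
The same holds for $Y_1$. The mass thus tends to zero uniformly over solutions, and Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 2

Write $j=i+1$. The factors $g_k,h_k$ vanish for $k\notin\{i,j\}$, and $g_kh_k=0$. Hence $\Gamma(g,h)=g_ih_j$, and Theorem 1 proves the first claim.

Now let $g_ih_j>1$, so that $r_i<1<l_i$ and $l_j<1<r_j$. Since $\xi_i/\alpha_i\ge g_i>1/h_j$,
$$\alpha_ir_j+\xi_il_j=\alpha_i+\xi_i+(r_j-1)(\alpha_i-\xi_ih_j)<1.$$
Thus
$$u:=(1-\xi_il_j)/\alpha_i>r_j>1.$$
Fluid solutions need not be unique, so we work directly with the Markov chain.

**Lemma 2.** *Suppose that initially $x_i=N$ and that $X_{i-1},Y_{j+1},x_j,y_i,y_j\le N^{3/4}$. For large $N$, with probability at least $1-N^{-c}$, the network reaches, before it empties, a state with*
$$y_j=h_jN+O(N^{7/8}),\qquad X_{i-1},\,Y_{j+1},\,x_i,\,x_j,\,y_i=O(N^{2/3}).$$

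*Proof.* **Step 1: Pathwise estimates.** On an interval $[s,t]$, write $\eta=\eta(s,t)$. Choose $\delta>0$ with $r_k,l_k\ge1+\delta$ for all $k\notin\{i,j\}$. For $k<i$,
$$X_k(t)\le\bigl(X_k(s)-\delta(t-s)\bigr)^++O(\eta).\tag{12}$$
To see this, consider the last zero of $x_k$ in $[s,t]$, or the time $s$ if there is none. After that time, $X_k$ decreases at rate at least $\delta$, up to $O(\eta)$. At a zero of $x_k$ it equals $X_{k-1}$, so (12) follows by induction. The mirror bound holds for $Y_{j+1}$.

Call an interval a *lock* if $N_j$ codes throughout it. A lock ends only when $x_j$ or $y_j$ reaches zero. If $[s,t]$ lies in a lock, then
$$X_j(t)=X_j(s)-(r_j-1)(t-s)+O(\eta),\qquad Y_j(t)=Y_j(s)+(1-l_j)(t-s)+O(\eta),\tag{13}$$
$$y_j(t)\ge y_j(s)+(1-l_j)(t-s)-O(\eta),\qquad y_i(t)\le y_i(s)+O(\eta).\tag{14}$$
Equation (13) follows from (4). The first part of (14) follows from (13) and the mirror of (12). The second holds because $y_i$ is fed at speed $l_j$ and, while positive, is served at speed at least $l_i>l_j$, except during one transmission.

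Also, (4) gives $\int_s^tb_i\le y_i(s)+l_j(t-s)+O(\eta)$. If in addition $x_i>0$ on $(s,t)$, the equality in (3) therefore yields
$$\int_s^ta_i\ge u(t-s)-O\bigl(y_i(s)+\eta\bigr).\tag{15}$$

**Step 2: One attempt to enter a lasting lock.** Fix an integer $K\ge2$, to be chosen below. An *attempt* begins at a time when $y_i=0$. It requires the next transitions of the network to be the following, all within one time unit:

1. $K$ packets of flow 2 arrive, and each of $N_n,\dots,N_{j+1}$ in turn delivers $K$ packets of flow 2, using at most $K+1$ transmissions.
2. $N_i$ delivers $K$ packets of flow 1.
3. $N_j$ completes its current transmission.

If this does not happen, the attempt fails at the end of the time unit. Provided that $x_i\ge N/2$ at the start, the sequence has probability bounded below by a constant depending on $K$. This is because its length is bounded, its transition rates are bounded below, and the total rate is bounded above.

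The sequence starts a lock at a time $t_0$. At that time $N_j$ holds at least $K-1$ packets of each flow, and $N_i$ holds at most one packet of flow 2. The attempt fails if this lock ends before $x_i$ reaches zero, and it succeeds otherwise. Up to the first of these two events, (4), (14) and (15) give
$$\min\{x_j,y_j\}(t_0+t)\ge cK+ct-C\eta(t_0,t_0+t),\tag{16}$$
with $c,C$ independent of $K$.

Apply (8) and Chebyshev's inequality on the ranges $2^k-1\le t\le2^{k+1}-1$. The probability that the right side of (16) is ever non-positive is at most
$$C\sum_{k\ge0}\frac{2^k}{(K+2^k-1)^2}.$$
Choose $K$ so that this is below $1/2$. Given the past, every attempt that begins with $x_i\ge N/2$ then succeeds with probability at least some $\pi_0>0$.

**Step 3: Repeated attempts.** Begin an attempt at the first time when $y_i=0$, and again at the first such time after each failure. Put $H=N+N/(r_j-1)$. By (8), the event $G=\{\eta(0,H)\le N^{2/3}\}$ has probability $1-O(N^{-1/3})$.

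On $G$, a lock that starts by time $N^{7/8}$ ends before $H$, by (13) and $X_j\ge0$. If the corresponding attempt fails, it lasts $O(N^{2/3})$, by (16).

Furthermore, at a time $s\le N^{7/8}$ we have $Y_i(s)=O(s+N^{3/4})$. While $y_i>0$, the quantity $Y_i$ decreases at rate at least $l_i-1$, up to $O(\eta)$. So the next zero of $y_i$ occurs by time $O(s+N^{3/4})$.

By induction, the $k$th attempt begins by time $C^kN^{3/4}$, as long as this bound is at most $N^{7/8}/2$. This covers $J=\lfloor c\log N\rfloor$ attempts. Each of them begins with $x_i=N+O(N^{7/8})\ge N/2$. The probability that $G$ occurs and all $J$ attempts fail is therefore at most $(1-\pi_0)^J$. Hence, with probability at least $1-N^{-c}$, the event $G$ occurs and a successful lock starts at some $t_0\le N^{7/8}$.

**Step 4: The end of the lock.** Work on this event, and let the lock end at $t_1$. The first zero of $x_i$ occurs before $t_1$. It occurs after time $cN$, since the speeds are bounded. From that time until $t_1$, both $X_{i-1}$ and $Y_{j+1}$ are $O(N^{2/3})$, by (12) and its mirror.

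By (14), $y_i=O(N^{2/3})$ throughout the lock, and $y_j(t_1)>0$. Hence $x_j(t_1)=0$. Apply (15) from the last zero of $x_i$ up to $t_1$. Since $u>1$, we get $X_i(t_1)=O(N^{2/3})$, and so $X_j(t_1)=O(N^{2/3})$.

Finally, $X_j(t_0)=N+O(N^{7/8})$ and $Y_j(t_0)=O(N^{7/8})$. Thus (13) gives
$$t_1-t_0=\frac N{r_j-1}+O(N^{7/8}),\qquad y_j(t_1)=h_jN+O(N^{7/8}).$$
The network has not emptied, because $x_i>0$ before the lock and $y_j>0$ during it. ∎

To finish, start with $x_i=N^{(0)}$ large and all other queues empty. The state reached in Lemma 2 satisfies the hypothesis of the mirror lemma, whose factor is $g_i$. Apply the two lemmas alternately, using the strong Markov property. As long as they succeed, the successive backlogs satisfy
$$N^{(1)}\ge\tfrac12h_jN^{(0)},\qquad N^{(k+2)}\ge\tfrac12(1+g_ih_j)N^{(k)}.$$
The failure probabilities therefore sum to less than one if $N^{(0)}$ is large. With positive probability the network never empties, so the irreducible Markov chain is transient. ∎

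## Appendix D: Proof of Theorem 3

Assume the load test, and put $\nu=1/(e\kappa(1+\kappa))$. Since $\kappa\le1/4$, we have $\nu>1$. We bound the $L^\nu$ norm of the logarithmic excess speeds of a fluid solution. Pointwise statements below hold almost everywhere.

**Step 1: Sensitivity of one relay.** Define
$$f_i(b)=R_i-(R_i-r_i)\min\{b/l_i,1\}.$$
By (3), $a\le f_i(b)$ on $P_i$, with equality on $E_i$. The function $f_i$ is non-increasing and takes values in $[r_i,(1+\kappa)r_i]$. Also $|bf_i'(b)|/f_i(b)\le\kappa$, so $\log f_i$ is $\kappa$-Lipschitz as a function of $\log b$.

The number $c_i=\log f_i(1)$ is positive. Indeed, $f_i(1)=(1-\xi_i)/\alpha_i>1$ if $l_i\ge1$, and $f_i(1)=r_i>1$ otherwise. Set $c_0=0$.

By (9) and its mirror, all speeds are bounded away from zero. Let
$$\Phi=\max_k(\log a_k)^+,\qquad \Psi=\max_k(\log b_k)^+.$$
The properties of $f_i$ give
$$x_i>0\ \Rightarrow\ \log a_i\ge c_i-\kappa\Psi.\tag{17}$$
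With (9), this shows that $\log a_k\ge-\kappa\Psi$ for every $k$. The mirror bound is $\log b_k\ge-\kappa\Phi$. Substituting it into $a_j\le f_j(b_j)$, we obtain
$$\log a_j\le c_j+\varphi\quad(0\le j\le n),\qquad \varphi:=\min\{\kappa^2\Phi,\ \log(1+\kappa)\}.\tag{18}$$

**Step 2: An inequality at each level.** Fix $k$, and put
$$Z=\log a_k+\kappa\Psi,\qquad \varepsilon=\kappa\Psi+\varphi,\qquad \omega=e^\varphi.$$
Then $Z\ge(\log a_k)^+$ and $1\le\omega\le1+\kappa$.

For a level $s\ge0$, let $j$ be the largest index in $\{0,\dots,k\}$ with $c_j\le s$, and let $S=X_k-X_j$. If $S>0$, the index $i$ in (9) exceeds $j$, so (17) gives $Z\ge c_i>s$. Hence $S=0$ and $\dot S=0$ on $\{Z\le s\}$. On $\{Z>s\}$, (18) gives
$$-\dot S=a_k-a_j\ge e^{s+\varphi}\bigl(e^{Z-s-\varepsilon}-1\bigr)\ge e^s\omega\,(Z-s-\varepsilon).$$
Therefore, for every $T$,
$$\int_0^T\omega\,\mathbf 1_{\{Z>s\}}(Z-s-\varepsilon)\,dt\le e^{-s}|z(0)|.\tag{19}$$

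**Step 3: Integration over levels.** Multiply (19) by $\nu(\nu-1)s^{\nu-2}$ and integrate over $s>0$. Fubini's theorem applies because $Z$ and $\varepsilon$ are bounded and $\nu>1$. We get
$$\int_0^T\omega\bigl(Z^\nu-\nu\varepsilon Z^{\nu-1}\bigr)\le C|z(0)|.$$
Young's inequality gives $\nu\varepsilon Z^{\nu-1}\le\frac1\nu(\nu\varepsilon)^\nu+\frac{\nu-1}\nu Z^\nu$. Hence
$$\int_0^TZ^\nu\le(1+\kappa)\int_0^T(\nu\varepsilon)^\nu+C|z(0)|.$$
By the choice of $\nu$ and convexity,
$$(\nu\varepsilon)^\nu\le e^{-\nu}\left(\frac{\Psi+\kappa\Phi}{1+\kappa}\right)^\nu\le e^{-\nu}\,\frac{\Psi^\nu+\kappa\Phi^\nu}{1+\kappa}.$$
Summing over $k$ yields
$$\int_0^T\Phi^\nu\le ne^{-\nu}\int_0^T(\Psi^\nu+\kappa\Phi^\nu)+C|z(0)|.$$
Add the mirror inequality. Condition (6) says that $n(1+\kappa)e^{-\nu}<1$, so we can absorb the integral on the right and let $T\to\infty$:
$$\int_0^\infty(\Phi^\nu+\Psi^\nu)\le C|z(0)|.$$

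**Step 4: Draining.** Whenever the mass is positive, (17) or its mirror bounds $\Phi+\Psi$ below by a positive constant. The total time with positive mass is thus at most $C|z(0)|$. The same bound, applied from a time of zero mass, shows that the mass then stays zero. Lemma 1 completes the proof. ∎

## Appendix E: The Two Other Service Rules

**Proof of Proposition 1.** By symmetry, consider a relay with $\lambda_i^{(1)}\ge\lambda_i^{(2)}$. While $x_i>0$, every new transmission carries flow 1. Its conditional mean duration is at most
$$m_i^{(1)}+\frac{\lambda_i^{(2)}}{\lambda_i^{(1)}}\bigl(m_i^c-m_i^{(1)}\bigr)=\frac{\rho_i}{\lambda_i^{(1)}}.$$
While $y_i>0$, the conditional mean time between completed attempts of flow 2 is at most
$$m_i^c+\left(\frac{\lambda_i^{(1)}}{\lambda_i^{(2)}}-1\right)m_i^{(1)}=\frac{\rho_i}{\lambda_i^{(2)}}.$$
These times have uniformly bounded second moments. By the martingale law of large numbers, every fluid limit satisfies $a_i\ge1/\rho_i$ on $\{x_i>0\}$ and $b_i\ge1/\rho_i$ on $\{y_i>0\}$.

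Relations (4) and (9) still hold. So $X_n$ and $Y_1$ decrease at rate at least $1/\max_i\rho_i-1$ while they are positive. Criterion (10) follows as in Lemma 1. ∎

**FIFO forwarding in Section 5.1.** Put $\beta=\sigma\gamma M$, and assume $\gamma+\beta<1$. The state now includes the order of the packets. In a fluid limit, the workload of $N_1$ is $W=\gamma x_1+\beta y_1$. We use the standard FIFO fluid property [14, Ch. 4]: fluid present at $N_1$ at time $s$ has left it by time $s+W(s)$.

For $t\ge W(0)$, continuity gives an $s\le t$ with $s+W(s)=t$. Since flow 1 arrives at normalized rate 1,
$$x_1(t)\le t-s=W(s).$$
The function $U=W+\beta y_2$ has derivative $\gamma+\beta-1<0$ while $W>0$. It equals $\beta y_2$ when $W=0$.

For initial mass 1, these facts give $x_1^*\le C+\beta y_2^*$, and the mirror inequality also holds. Since $\beta<1$, the function $U$ and its mirror are uniformly bounded. Hence the delays $t-s$ and the gaps between zeros of $W$ are uniformly bounded too. As in Appendix B, there is a constant $D$ such that
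$$\sup_{t\ge s+D}\max\{x_1(t),U(t)\}\le\beta\sup_{t\ge s}y_2(t)\qquad\text{for all }s\ge0.$$
Together with its mirror, this shows that the mass tends to zero uniformly. Criterion (10) follows as in Lemma 1. ∎
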